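# Longitudinal Causal Bounds by Mean Imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

The longitudinal causal bounds of Cornish, Taufiq, Doucet and Holmes control the mean of a potential outcome within a subgroup that is itself defined by potential outcomes. They hold under arbitrary confounding. The obstacle to proving them is that the target and its bounds are averages over different events, and existing arguments must account for the change of weights between the two. We give a proof in which no weights change. Outside the subgroup, we replace the outcome by the unknown mean that is to be bounded. The resulting variable has that same mean over the observable event, where it lies pointwise between the two worst-case outcomes. One expectation then gives both bounds, under exactly the original hypotheses.

## 1 Introduction

### 1.1 Motivation

Suppose a simulator predicts the average response to a course of treatment among those patients whose vital signs would stay in a given range under that treatment. Hospital records cannot check this prediction directly. Once a patient departs from the course, we lose sight of the response, and we may also be unable to tell whether the patient belongs to the subgroup.

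The thesis of Taufiq (2025, Section 4.4.1) shows that the records nevertheless confine this average to an explicit interval. This theorem, joint with Cornish, Doucet and Holmes, is the basis of their method for falsifying digital twins, and we take it as the main theorem of the thesis. The separate chapters on importance weighting and conformal prediction are not treated here.

### 1.2 Contribution

We prove the theorem from a single pointwise inequality, using only linearity and monotonicity of expectation. The proof invokes no earlier bound and estimates no probability or ratio. It treats the two endpoints together, and it needs no special cases when the treatment is always or never followed. The same inequality gives an exact formula for the slack in each bound, as well as the version conditional on baseline covariates, which the thesis states without a written proof.

### 1.3 Related work

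The proof in the thesis (Appendix C.7.1) writes the target as a mixture of two conditional means and replaces the unobserved one by its worst case. It then bounds the mixture weight through a ratio of probabilities, uses monotonicity of the mixture in that weight, and recombines the terms. The journal version (Cornish et al., 2026, Theorem 6) has two stages. It applies the bounds of Manski (1990) within the unobserved subgroup, and then bounds those bounds by observable quantities in its Lemma 5. Our comparison with that version rests on its main text; we have not examined its appendix.

Two earlier results are close, and we describe both from memory. Horowitz and Manski (1998) bound a conditional mean when outcome and covariates are missing together, by finding the worst case of a response probability given by Bayes' rule. After conditioning on the event $F$ below, the theorem becomes an instance of their problem. Zhang and Bareinboim (2019, Corollary 1) give bounds for discrete histories, in the form of ratios with a recursively defined denominator.

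Our ingredients are standard. Enclosing an outcome between two worst-case completions is Manski's idea; see Lee and Weidner (2021, Section 2.1) for its pointwise form. That imputing a mean leaves the mean unchanged is folklore, and is akin to the linearisation of a ratio in fractional programming (Dinkelbach, 1967). What we add is the observation that this imputation removes the reweighting step altogether. We have not found it used in this way elsewhere.

## 2 Causal formulation

We keep the model of the thesis. Fix a horizon $T$, observation spaces $\mathcal X_s=\mathbb R^{d_s}$ for $0\le s\le T$, and finite action spaces $\mathcal A_s$ for $1\le s\le T$. A subscript $i{:}j$ denotes a sequence when applied to elements and a Cartesian product when applied to sets.

Fix also $t\in\{1,\dots,T\}$. One probability space carries:

- an initial observation $X_0$;
- a potential observation $X_s(a'_{1:s})\in\mathcal X_s$ for each $s\ge1$ and each $a'_{1:s}\in\mathcal A_{1:s}$;
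- a real potential outcome $Y(a'_{1:t})$ for each $a'_{1:t}\in\mathcal A_{1:t}$;
- the actions $A_{1:T}$ actually taken.

We write $X_{0:s}(a'_{1:s})$ for $(X_0,X_1(a'_1),\dots,X_s(a'_{1:s}))$. The data reveal $A_{1:T}$, $X_{0:T}(A_{1:T})$ and $Y(A_{1:t})$. No independence of any kind is assumed.

## 3 Longitudinal causal bounds

### 3.1 Statement of result

Choose actions $a_{1:t}\in\mathcal A_{1:t}$ and measurable sets $B_s\subseteq\mathcal X_s$ for $0\le s\le t$. Let

$$N:=\max\{0\le s\le t: A_{1:s}=a_{1:s}\}$$

be the number of steps for which the chosen actions are followed, and define

$$
E:=\{X_{0:t}(a_{1:t})\in B_{0:t}\},\qquad
F:=\{X_{0:N}(A_{1:N})\in B_{0:N}\},\qquad
C:=\{A_{1:t}=a_{1:t}\}.
$$

Given $y_{\rm lo},y_{\rm up}\in\mathbb R$, let $Y_{\rm lo}$ and $Y_{\rm up}$ both equal $Y(A_{1:t})$ on $C$, and equal $y_{\rm lo}$ and $y_{\rm up}$ respectively off $C$. The data determine $F$, $Y_{\rm lo}$ and $Y_{\rm up}$, but in general not $E$.

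**Theorem 1 (Cornish, Taufiq, Doucet and Holmes).** *Assume that $\mathbb P(E)>0$ and that $y_{\rm lo}\le Y(a_{1:t})\le y_{\rm up}$ almost surely on $E$. Then $\mathbb P(F)>0$ and*

$$
\mathbb E[Y_{\rm lo}\mid F]\;\le\;\mathbb E[Y(a_{1:t})\mid E]\;\le\;\mathbb E[Y_{\rm up}\mid F].
$$

We call these three terms $Q_{\rm lo}$, $Q$ and $Q_{\rm up}$. The proof is in Appendix A.1.

**Intuition.** The event $E$ is the subgroup of interest, and $F$ consists of the patients whom the records have not excluded from it. Admit all of $F$ to the subgroup, and assign each newcomer the outcome $Q$. The average is still $Q$. No newcomer completed the treatment, so no recorded value of $Y(a_{1:t})$ has been overwritten. We now have a known group whose unknown outcomes all lie in $[y_{\rm lo},y_{\rm up}]$, and moving them to the endpoints gives the bounds.

The imputation matters. Cornish et al. (2026, Section 4.2) observe that Manski's argument on $F$, applied to the original outcome, concerns the different quantity $\mathbb E[Y(a_{1:t})\mid F]$. Since Theorem 1 assumes nothing about the outcome off $E$, that quantity need not even lie in $[Q_{\rm lo},Q_{\rm up}]$.

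### 3.2 Tightness

Because the proof integrates one inequality, it also shows exactly what is lost.

**Proposition 2.** *Under the hypotheses of Theorem 1,*

$$
\begin{aligned}
Q-Q_{\rm lo}&=\mathbb E[(Y(a_{1:t})-y_{\rm lo})\mathbf 1_{E\setminus C}\mid F]+(Q-y_{\rm lo})\,\mathbb P(E^c\mid F),\\
Q_{\rm up}-Q&=\mathbb E[(y_{\rm up}-Y(a_{1:t}))\mathbf 1_{E\setminus C}\mid F]+(y_{\rm up}-Q)\,\mathbb P(E^c\mid F).
\end{aligned}
$$

The proof is in Appendix A.2.

**Intuition.** All four terms on the right are nonnegative. In each line, the first is the cost of unknown outcomes and the second is the cost of unknown membership. If $Q>y_{\rm lo}$, the lower bound is therefore attained precisely when $\mathbb P(F\setminus E)=0$ and $Y(a_{1:t})=y_{\rm lo}$ almost surely on $E\setminus C$. The sharpness construction in the thesis (Appendix C.7.3) arranges exactly these two properties.

### 3.3 Conditioning on baseline covariates

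For an event $G$, write $\mathbb E[W\mid X_0,G]:=\mathbb E[W\mathbf 1_G\mid X_0]/\mathbb P(G\mid X_0)$ wherever the denominator is positive. The following variant, stated in Appendix C.7.4 of the thesis, allows $X_0$ to be continuous.

**Proposition 3.** *Under the hypotheses of Theorem 1, almost surely on $\{\mathbb P(E\mid X_0)>0\}$,*

$$
\mathbb E[Y_{\rm lo}\mid X_0,F]\le\mathbb E[Y(a_{1:t})\mid X_0,E]\le\mathbb E[Y_{\rm up}\mid X_0,F].
$$

The only change is that the imputed mean now depends on $X_0$; see Appendix A.3.

## 4 Discussion

The earlier route can itself be shortened, by subtracting $y_{\rm lo}$ from the outcome and comparing the numerators and denominators of $Q-y_{\rm lo}$ and $Q_{\rm lo}-y_{\rm lo}$. That argument still compares averages under two different measures, and it must be repeated with a different shift for the upper bound. Imputation expresses all three terms as averages under one measure, with their integrands already in order.

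The longitudinal structure enters only through the two inclusions (1) below. These remain true if $B_{0:t}$ is not a product, provided that for $s<t$ we read $B_{0:s}$ as a measurable set containing its projection onto $\mathcal X_{0:s}$. The proof therefore covers that reading of the theorem too.

The imputed variable depends on the unknown $Q$, so it is a device for the proof and not an estimator. The interval itself is unchanged, as it must be, since it is already sharp.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Since $A_{1:N}=a_{1:N}$, the event $F$ imposes the constraints defining $E$ up to time $N$. On $C$ we have $N=t$, so it imposes all of them. Hence

$$
F\cap C\subseteq E\subseteq F, \tag{1}
$$

and in particular $\mathbb P(F)>0$. Define

$$
Z:=\begin{cases}Y(a_{1:t})&\text{on }E,\\ Q&\text{off }E.\end{cases}
$$

Then $\mathbb E[Z\mid F]=Q$, because $Z$ has mean $Q$ on $E$ and equals $Q$ on the rest of $F$. Also $Z\in[y_{\rm lo},y_{\rm up}]$ almost surely, because this holds for $Y(a_{1:t})$ on $E$ and hence for its mean $Q$. It follows that

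$$
Y_{\rm lo}\le Z\le Y_{\rm up}\qquad\text{almost surely on }F. \tag{2}
$$

Indeed, off $C$ the outer terms are $y_{\rm lo}$ and $y_{\rm up}$, while on $F\cap C\subseteq E$ all three terms equal $Y(a_{1:t})$. Taking $\mathbb E[\,\cdot\mid F]$ in (2) proves the theorem. ∎

### A.2 Proof of Proposition 2

By (1), the events $F\cap C$, $E\setminus C$ and $F\setminus E$ partition $F$, and the last two lie outside $C$. On these events, $Z-Y_{\rm lo}$ equals $0$, $Y(a_{1:t})-y_{\rm lo}$ and $Q-y_{\rm lo}$ respectively. Likewise, $Y_{\rm up}-Z$ equals $0$, $y_{\rm up}-Y(a_{1:t})$ and $y_{\rm up}-Q$. Take $\mathbb E[\,\cdot\mid F]$ and use $\mathbb E[Z\mid F]=Q$. ∎

### A.3 Proof of Proposition 3

Let $Q_0:=\mathbb E[Y(a_{1:t})\mid X_0,E]$ where $\mathbb P(E\mid X_0)>0$, and $Q_0:=y_{\rm lo}$ elsewhere. Then $Q_0$ is a function of $X_0$, and almost surely

$$
y_{\rm lo}\le Q_0\le y_{\rm up},\qquad \mathbb E[(Y(a_{1:t})-Q_0)\mathbf 1_E\mid X_0]=0.
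$$

Define $Z$ as in A.1 with $Q_0$ in place of $Q$, so that (2) holds as before. By (1), we have $(Z-Q_0)\mathbf 1_F=(Y(a_{1:t})-Q_0)\mathbf 1_E$. Multiplying (2) by $\mathbf 1_F$ and conditioning on $X_0$ therefore gives

$$
\mathbb E[Y_{\rm lo}\mathbf 1_F\mid X_0]\le Q_0\,\mathbb P(F\mid X_0)\le\mathbb E[Y_{\rm up}\mathbf 1_F\mid X_0].
$$

On $\{\mathbb P(E\mid X_0)>0\}$ we may divide by $\mathbb P(F\mid X_0)\ge\mathbb P(E\mid X_0)$. ∎

## References

R. Cornish, M. F. Taufiq, A. Doucet and C. Holmes. Causal falsification of digital twins. *Journal of Machine Learning Research*, 27(152):1–52, 2026. arXiv:2301.07210.

W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13(7):492–498, 1967.

J. L. Horowitz and C. F. Manski. Censoring of outcomes and regressors due to survey nonresponse: Identification and estimation using weights and imputations. *Journal of Econometrics*, 84:37–58, 1998.

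S. Lee and M. Weidner. Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243, 2021.

C. F. Manski. Nonparametric bounds on treatment effects. *American Economic Review*, 80(2):319–323, 1990.

M. F. Taufiq. *Uncertainty Quantification and Causal Considerations for Off-Policy Decision Making*. DPhil thesis, University of Oxford. arXiv:2502.06011, 2025.

J. Zhang and E. Bareinboim. Near-optimal reinforcement learning in dynamic treatment regimes. In *Advances in Neural Information Processing Systems*, volume 32, 2019.
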